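# The Fairness Path of Kernel K-Means: Tight Worst-Case Bounds from Landau's Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Kernel K-Means (FKKM), due to Zhou, Li and Du, adds λ times a fairness regularizer to the kernel k-means cost. The weight λ is tuned by raising it while watching a fairness metric. We determine how complicated the dependence on λ can be in the worst case. On $n$ points ($n$ even), the longest possible path of optimal solutions has $\exp((1+o(1))\sqrt{n\ln n})$ pieces, which is the growth rate of Landau's function. With two protected groups and a fixed number $c\ge2$ of clusters, it has $n^{2c-2+o(1)}$ pieces. The lower bounds use two equal groups and a Gaussian kernel on $\mathbb R^n$.

With $\lfloor\sqrt n\rfloor$ clusters, the Landau rate is also tight for the number of switches between fair and unfair solutions, and for the number of exact solves that a black-box search needs to find a fair λ within a given range. Deciding whether the range contains a fair λ is $\Sigma_2^p$-complete when $c$ is part of the input. Finally, two clusters already allow $2^{\Theta(n)}$ different outputs if one uses two kernels, or if one uses the row-by-row heuristic in place of an exact solver.

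## 1 Introduction

Fair clustering asks that each protected group appear in each cluster in about its overall proportion. Zhou, Li and Du [19] approach this with a regularizer that has the same algebraic form as kernel k-means. Their method, FKKM, and its multiple kernel version, FMKKM, depend on one weight λ. They seek a small λ that gives a fair clustering, and they do so by increasing λ until a fairness metric settles.

This raises a basic question: how many different solutions can such a search meet? For support vector machines and the Lasso, regularization paths can be exponentially long [10, 14]. For the graph clustering objective studied in [9], the length is at most the number of edges. We show that FKKM lies strictly between these cases. Its regularizer is a sum of fractions whose denominators are the cluster sizes. Its values are therefore governed by the largest least common multiple of integers with sum $n$, which is Landau's function.

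This observation gives an upper bound. The main work is to find a single kernel that puts enough of these values on the path to match it. We do so by making the optimal clustering evaluate a Boolean circuit, which computes the regularizer of that same clustering and charges a convex function of it.

Our contributions, all concerning the worst case, are as follows.

- We find the logarithm of the path length up to a factor $1+o(1)$. We do this for two groups and every $2\le c\le\sqrt n$, and also when the numbers of groups and clusters are unrestricted (Theorem 1).
- For the exact solver with two groups and $5\le c\le\sqrt n$, we bound the number of fairness switches, the cost of black-box tuning in a given range, and the pseudo-dimension of learning λ. The exponents match when $c\to\infty$ (Theorem 2).
- We show that deciding whether a range contains a fair λ is $\Sigma_2^p$-complete when $c$ is part of the input (Theorem 3).
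- For two clusters and $4\mid n$, we construct exponentially long paths for FMKKM with two kernels and for the row-by-row algorithm of [19] (Theorems 4 and 5).

## 2 Related Work and Preliminaries

Bold letters denote matrices and vectors. The number of points $n$ is even. Asymptotic notation refers to $n\to\infty$, uniformly in $c$.

### 2.1 Fair Kernel K-means

A partition $\mathcal C$ has exactly $c$ nonempty clusters $\pi_k$, with sizes $s_k$ and indicator vectors $\mathbf y_k$. For a matrix $\mathbf A$, write
$$\langle\mathbf A\rangle=\sum_k \mathbf y_k^T\mathbf A\mathbf y_k/s_k .$$
The cost of $\mathcal C$ under a positive semi-definite kernel $\mathbf K$ is $\mathrm{cost}_{\mathbf K}=\mathrm{Tr}\,\mathbf K-\langle\mathbf K\rangle$. Let the protected groups $\mathcal G_1,\dots,\mathcal G_t$ partition the points, and let $\mathbf G$ be their indicator matrix. FKKM solves
$$V(\lambda)=\min_{\mathcal C}\ \mathrm{cost}_{\mathbf K}+\lambda R,\qquad R=\langle\mathbf G\mathbf G^T\rangle=\sum_{k,i}\frac{|\pi_k\cap\mathcal G_i|^2}{s_k}\in(0,n].\tag{1}$$
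This is equivalent to kernel k-means on the *fair kernel* $\mathbf K+\alpha\mathbf I-\lambda\mathbf G\mathbf G^T$.

**Definition 1 (Fairness [3, 19]).** *Let $\eta_i=|\mathcal G_i|/n$ and $\eta_i(k)=|\pi_k\cap\mathcal G_i|/s_k$. The fairness of $\mathcal C$ is $\min_{k,i}\min\{\eta_i/\eta_i(k),\ \eta_i(k)/\eta_i\}$.*

We fix a rational threshold $\phi\in(0,1)$, for example $0.99$, and call a partition *fair* if its fairness is at least φ.

All our constructions have $n/2$ red and $n/2$ blue points. If $\pi_k$ has $r_k$ red and $b_k$ blue points, and $d_k=r_k-b_k$, then
$$R=\frac n2+\frac12\sum_k\frac{d_k^2}{s_k},\qquad \mathrm{fairness}=1-\max_k\frac{|d_k|}{s_k}.\tag{2}$$
In this setting the metrics Bal and MNCE used in [19] are increasing functions of the fairness.

**Definition 2 (Path length).** *The path length is the number of linear pieces of the concave function $V$ on $[0,\infty)$. Let $N(n,c)$ be its maximum over instances with $n$ points, $c$ clusters and two groups. Let $N^*(n)$ be its maximum over all instances with $n$ points.*

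**Remark 1.** The set of optimal partitions is constant in the interior of a piece. The *exact solver* returns the lexicographically first optimal partition. A path of length $N$ therefore splits $[0,\infty)$ into at most $2N$ intervals of constant output, where single points count as intervals.

### 2.2 Regularization Paths and Hyper-parameter Tuning

Exponential paths are known for parametric integer programs [7], support vector machines [10] and the Lasso [14]. Those constructions cannot be embedded in (1) without loss, since its path is always subexponential.

Gan et al. [9] bound a graph clustering path by counting the possible values of one term of the objective. Hakim et al. [12] use the same idea to show that some cost–fairness Pareto fronts have polynomial size. They also give an $O(cn^{t(c-1)})$ algorithm for fixed centers, and they remark that objectives which sum over the clusters may have exponential fronts. These two papers are the closest to ours, and our upper bound borrows their counting idea. Theorem 1 determines the size of the front for the sum in (1). We know of no earlier lower bound for this path.

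Gupta and Roughgarden [11] introduced the pseudo-dimension as a measure of how many instances are needed to learn an algorithm's parameter. Balcan et al. [2] determined it for several families of linkage algorithms. Recent work gives bounds for general classes of structured objectives [16] and studies the computational complexity of tuning [17]. Polynomial bilevel programming is known to be $\Sigma_2^p$-hard [4]. In our setting the regularizer is fixed and only the data may be chosen.

The row-by-row update of [19] is Hartigan's method. Manthey and van Rhijn [15] bound its number of iterations, whereas we count its outputs as λ varies.

We use the following classical facts.

- **(F1)** The largest least common multiple of positive integers with sum $n$ is $\exp((1+o(1))\sqrt{n\ln n})$ [13].
- **(F2)** The integer $n$ has $\exp(O(\sqrt n))$ partitions. There are $(1+o(1))x/\ln x$ primes up to $x$, and the $j$-th prime is $(1+o(1))j\ln j$ [1].
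- **(F3)** Multiplication and division with remainder of $B$-bit integers have circuits of size $O(B^{1.6})$, constructible in polynomial time, by Karatsuba multiplication and Newton iteration [6].
- **(F4)** If a minimum of finitely many affine functions has $N$ pieces on a closed interval, then $O(N)$ calls to an oracle that returns a minimizing function suffice to find all of them [8].
- **(F5)** Deciding $\exists x\,\forall z\ \psi(x,z)=1$ for a Boolean formula ψ is $\Sigma_2^p$-complete [18].

## 3 Methodology

### 3.1 From Symmetric Matrices to Gaussian Kernels

The diagonal shift of [19] shows that positive semi-definiteness does not restrict the objective. We first extend this to Gaussian kernels.

**Lemma 1.** *Let $\mathbf A$ be symmetric, let $0<\beta\le1/2$, and let $\varepsilon>0$ satisfy $\varepsilon\max|A_{ij}|\le\beta/(8n)$. There are points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^n$ whose kernel $K_{ij}=\exp(-\|\mathbf x_i-\mathbf x_j\|^2)$ satisfies, for every partition,*
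$$\mathrm{cost}_{\mathbf K}=(1-\beta)(n-c)+\varepsilon(\langle\mathbf A\rangle-\mathrm{Tr}\,\mathbf A).\tag{3}$$

**Proof 1.** Put $A'_{ij}=A_{ij}-(A_{ii}+A_{jj})/2$ and $\mathbf K=(1-\beta)\mathbf I+\beta\mathbf 1\mathbf 1^T-\varepsilon\mathbf A'$. This matrix has unit diagonal. Eq. (3) follows from $\langle\mathbf I\rangle=c$, $\langle\mathbf 1\mathbf 1^T\rangle=n$ and $\langle\mathbf A'\rangle=\langle\mathbf A\rangle-\mathrm{Tr}\,\mathbf A$.

Let $\Gamma_{ij}=\frac12\ln(K_{ij}/\beta)$. The diagonal entries exceed $1/4$, and the others have absolute value at most $1/(4n)$. Hence $\boldsymbol\Gamma$ is positive definite, so it is the Gram matrix of some points $\mathbf x_i$. These satisfy $\|\mathbf x_i-\mathbf x_j\|^2=-\ln K_{ij}$. ∎

We take $\beta=1/2$ unless stated otherwise. At $\lambda=\varepsilon\mu$, FKKM then minimizes $\langle\mathbf A\rangle+\mu R$.

### 3.2 Simulating a Circuit

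Encoding gates by quadratic penalties is standard [5]. Here the encoding must also control the cluster sizes, and it must remain exact when every term is divided by a varying size.

Our circuits consist of NAND gates. A *wire* is an input bit or a gate output, and every input bit feeds some gate. We number the clusters $0,\dots,c-1$ and call $\pi_0$ the *hub*.

**Lemma 2.** *Let $n\ge8$ and $g\ge c\lceil\log_2n\rceil$. Suppose a circuit with at most $g$ gates maps each input ξ to nonnegative integers $r_k(\xi),b_k(\xi)$, $1\le k<c$, written in binary. With bars denoting minima and maxima over ξ, assume*
$$\underline r_k\ge10\log_2n,\qquad\sum_k\underline r_k\ge8g,\qquad\sum_k\overline r_k\le\frac n2-7g,\qquad\sum_k\overline b_k\le\frac n2.\tag{4}$$
*Then there is a set of "valid" partitions, each encoding an input, with the following properties.*

*(a) Every input is encoded. A partition encoding ξ has $r_k(\xi)$ red and $b_k(\xi)$ blue points in $\pi_k$ for each $k\ge1$.*

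*(b) Let $\Lambda>0$, and give the wires $w$ weights $\omega_w$ with $\sum|\omega_w|\le\Omega$. There is a symmetric $\mathbf A$ such that all minimizers of $\langle\mathbf A\rangle+\mu R$ are valid for $0\le\mu\le\Lambda$, and every partition encoding ξ has*
$$\langle\mathbf A\rangle=\frac1{s_0}\sum_w\omega_w\,w(\xi).$$
*The trace of $\mathbf A$, and a bound on its entries, depend on the weights only through Ω.*

**Proof 2.** We impose two kinds of constraints. A *separation* requires two points to lie in different clusters. An *equation* is an integer linear equation in the bits $y_i$ that indicate membership in the hub. A partition is valid if it meets all the constraints.

*Anchors.* Take red points $o_0,\dots,o_{c-1}$, pairwise separated, and let $\pi_k$ be the cluster of $o_k$. Giving a point *home* $k\ge1$ means separating it from all anchors other than $o_0$ and $o_k$.

*Bits.* A *copy* of a bit $w$ consists of two separated red points $w^+,w^-$ with a common home. Exactly one of them lies in the hub, and the value of the copy is $y_{w^+}$. For any two copies of the same bit, separate the plus point of each from the minus point of the other. These separations hold exactly when the two values agree.

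*Gates.* The equation $w_1+w_2+2w_3+w_4=3$ has a solution $w_4\in\{0,1\}$ exactly when $w_3=\mathrm{NAND}(w_1,w_2)$. For each gate, impose it on four new copies with a common home, where $w_4$ is a new slack bit. Also give home $k$ one copy of each of the $2\lceil\log_2n\rceil$ output bits of $r_k$ and $b_k$.

By (4), $\lfloor(\underline r_k-1-2\lceil\log_2n\rceil)/4\rfloor\ge\underline r_k/8$, and these numbers sum to at least $g$. We can therefore distribute the gates so that the number $g_k$ of copies with home $k$ satisfies $g_k+1\le\underline r_k$. Note that $\sum g_k\le6g$.

*Counts.* Give home $k$ a pool $U_k$ of $\overline r_k-g_k-1$ further red points. Then $\pi_k$ contains $\overline r_k-\sum_{i\in U_k}y_i$ red points. Impose the equation that this number equals the binary number stored in the copies of the bits of $r_k$. It can be met for every ξ, because $g_k+1\le r_k(\xi)\le\overline r_k$. Treat $b_k$ in the same way, with a pool of $\overline b_k$ blue points.

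We have used $1+\sum(\overline r_k+g_k)\le n/2$ red points and at most $n/2$ blue points. Separate all remaining points from $o_1,\dots,o_{c-1}$. This proves (a).

*Penalties.* For a separation of $i$ and $j$, take the matrix $\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T$. Each equation $\sum_i\kappa_iy_i=\kappa$ involves points of a single home $k$. For it take $\mathbf v\mathbf v^T$, where
$$v_i=\kappa_i,\qquad v_{o_0}=-\kappa,\qquad v_{o_k}=\kappa-\sum_i\kappa_i,$$
and all other entries vanish. If the separations hold, the sum of $\mathbf v$ over the hub is $\sum\kappa_iy_i-\kappa$. Its sum over $\pi_k$ is the negative of this, and its sum over any other cluster is zero.

Let $\mathbf P$ be the sum of all these matrices. Each of them has a nonnegative integer quadratic form on $\{0,1\}^n$. Thus $\langle\mathbf P\rangle=0$ on valid partitions and $\langle\mathbf P\rangle\ge1/n$ on all others.

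Choose one copy of each wire, and put
$$\mathbf B=\frac12\sum_w\omega_w(\mathbf e_{o_0}\mathbf e_{w^+}^T+\mathbf e_{w^+}\mathbf e_{o_0}^T),\qquad\mathbf A=\mathbf B+n(2\Omega+\Lambda n+1)\mathbf P.$$
The formula in (b) holds, $\mathbf B$ has zero diagonal, and $|\langle\mathbf B\rangle|\le\Omega$ for every partition. Valid partitions have objective at most $\Omega+\Lambda n$, and invalid ones have a larger objective. ∎

### 3.3 Clusters of Prime Size

We now choose counts that give $R$ many different values. Fix $\delta\in(0,1/4)$. In this subsection and the next, $n$ is large and implied constants may depend on δ.

The construction has a *plain* version, with $c'=c$, and a *flagged* version, with $c'=c-3$. Assume $2\le c'\le c\le\sqrt n$. Define
$$H(n,c)=(\bar c-1)\ln\frac{n^2}{\bar c^{\,3}},\qquad\bar c=\min\left\{c,\ 2\sqrt{n/\ln n}\right\}.\tag{5}$$
For $c\ge2\sqrt{n/\ln n}$, this equals $(1+o(1))\sqrt{n\ln n}$. Put
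$$a=\min\left\{c'-1,\ \left\lfloor2(1-\delta)\sqrt{n/\ln n}\right\rfloor\right\},\qquad\sigma=\frac{\delta n}{2a}>\sqrt n.$$
Let $m$ and $D$ be the largest powers of two not exceeding $\max\{1,n/(a^2\ln^2n)\}$ and $n/(a\ln n)$, respectively. Split the first $am$ primes above σ into blocks $P_1,\dots,P_a$ of $m$ primes each. We claim that
$$\sum_k\max P_k\le(1-\delta)n,\qquad\sum_k(\max P_k-\min P_k)=o(n).\tag{6}$$

If $m\ge2$, then $am=o(\sigma/\ln\sigma)$. By (F2) all these primes are $(1+o(1))\sigma$, which gives (6). If $m=1$, the second sum is zero, and both $a$ and σ are $n^{1/2+o(1)}$. By (F2), the $k$-th prime above σ is then $(1+o(1))(\sigma+\frac k2\ln n)$ for $k\le a$. The first sum is at most $(1+o(1))(\delta/2+(1-\delta)^2)n\le(1-\delta)n$.

An *index* $x\in\{0,1\}^\ell$, where $\ell=a\log_2(mD)$, selects for each cluster $k=1,\dots,a$ a size $s_k=p_k\in P_k$ and an imbalance $d_k\in\{1,3,\dots,2D-1\}$. Note that $d_k/p_k=O(1/\ln n)$. A further $c'-1-a$ clusters have $\lceil n^{1/3}\rceil$ points of each color. In the plain version, the hub takes the remaining points.

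The flagged version has a bit $f$ and three more clusters. Put $q=\lfloor\ln n\rfloor$ and $u=6\lfloor n/\ln^3n\rfloor$. Two of the new clusters have
$$(s,d)=\begin{cases}(u,\,u)\ \text{ and }\ (3u,\,-u)&\text{if }f=0,\\(q^2u,\,qu)\ \text{ and }\ (3q^2u,\,-qu)&\text{if }f=1.\end{cases}$$
In both cases they contribute the same integer $4u/3$ to $\sum d_k^2/s_k$.

The third new cluster has $d=0$. Its size is chosen so that the hub has a fixed size $s_0\in(\delta n/6,\delta n/2]$. We take $s_0$ to be a power of 2 if $a$ is even and a power of 3 if $a$ is odd. The size of the third cluster is then even, and it is at least $\delta n/2-o(n)$.

In both versions $d_0=-(d_1+\dots+d_a)$, and $R=R(x)$ depends only on the index.

**Lemma 3.** *For large $n$ the following hold.*

*(a) $\ell\ln2\ge(1-2\delta)H(n,c')$.*

*(b) In the flagged version, $R(x)$ is injective. In the plain version, it takes at least $2^\ell/(5a)$ values.*

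*(c) In the flagged version, the fairness is $0$ if $f=0$ and $1-O(1/\ln n)$ if $f=1$.*

*(d) Condition (4) holds for any $g=O(n/\ln n)$.*

**Proof 3.** (a) We have $mD\ge n^2/(4a^3\ln^3n)$ and $\ln(n^2/a^3)\ge\frac12\ln n$. Hence $\ell\ln2\ge(1-o(1))\,a\ln(n^2/a^3)$. With $\bar c$ computed from $c'$, we also have $(1-\delta-o(1))(\bar c-1)\le a\le\bar c$.

(b) By (2), $2R$ is a fixed integer plus $d_0^2/s_0+\sum_{k=1}^a d_k^2/p_k$. Suppose no prime of $P_k$ divides $s_0$. Then $p_k$ is the only prime of $P_k$ that divides the reduced denominator of $2R$, and $2Rp_k\equiv d_k^2\pmod{p_k}$. Since $0<d_k<p_k/2$, the value $R$ determines $(p_k,d_k)$. In the flagged version this applies to every block.

In the plain version, $s_0$ has at most one prime factor above $\sqrt n$. So each index has a block $k$ such that no prime of any other block divides $s_0$. Fix $k$ and the value $R$. The pairs in the other blocks are then determined. So are
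$$S=s_0+p_k\qquad\text{and}\qquad Z=d_0^2/s_0+d_k^2/p_k.$$
If $p_k$ divides $s_0$, it divides $S$. Otherwise it divides the reduced denominator of $Z$, which is at most $n^2$. Thus $p_k$ divides a fixed positive integer of size at most $n^3$, which leaves at most five choices. Given $p_k$, the number $Z$ is strictly increasing in $d_k$. Each value of $R$ therefore comes from at most $5a$ indices.

(c) If $f=0$, one cluster is entirely red. If $f=1$, every cluster has $|d_k|/s_k=O(1/\ln n)$. For the hub this follows from $|d_0|\le2n/\ln n$.

(d) Every cluster $k\ge1$ has at least $n^{1/3}$ red points, and $\sum_{k=1}^a\underline r_k\ge a\sigma/2=\delta n/4$. The ranges of the cluster sizes sum to $o(n)$, by (6) and $q^2u=o(n)$. Since $s_0>\delta n/6$, we get $\sum_{k\ge1}\max s_k\le n-\delta n/6+o(n)$. Also $\sum_{k\ge1}\max|d_k|=o(n)$. Hence $\sum\overline r_k$ and $\sum\overline b_k$ are at most $n/2-\delta n/12+o(n)$. ∎

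### 3.4 Placing Every Value on the Path

The denominator of $2R(x)$ is at most $n^{a+1}$. Distinct values of $R(x)$ therefore differ by at least $\zeta=\frac12n^{-2(a+1)}$. Put $v_\mu=2n-\mu/2$ and
$$X_\mu=\left\{x:\ (R(x)-v_\mu)^2\le\min_{x'}(R(x')-v_\mu)^2+\zeta^2/2\right\}.$$
Two distinct values on the same side of $v_\mu$ have squared distances from it that differ by at least $\zeta^2$. So $R$ takes at most two values on $X_\mu$. At
$$\mu_x=2(2n-R(x))\in[2n,4n],$$
it takes only the value $R(x)$.

In the flagged version we set $f=\psi(x,z)$, where ψ is a given circuit with at most $\sqrt n$ gates and $z$ consists of extra input bits. A *bias* is a function $\tau(x)=\tau_0+\sum_j\tau_jx_j$ with $\sum_{j\ge0}|\tau_j|\le1$.

**Lemma 4.** *Let $\Lambda\ge4n$. In either version there are $\varepsilon>0$ and a Gaussian kernel such that, for $0\le\mu\le\Lambda$, every optimal partition at $\lambda=\varepsilon\mu$ encodes an index in $X_\mu$.*

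*In the flagged version there is such a kernel $\mathbf K_\tau$ for every bias τ. The number ε and the valid partitions do not depend on τ, and:*

*(a) for these λ, every optimal partition encodes a pair $(x,z)$ in which $z$ minimizes $\psi(x,z)\tau(x)$;*

*(b) the cost of a valid partition with $f=0$ does not depend on τ.*

**Proof 4.** Build a circuit that computes the counts of Section 3.3 and the integer
$$J(x)=s_0\left\lfloor8\zeta^{-2}(2n-R(x))^2\right\rfloor.$$
In the flagged version it also computes $f$ and the products $fx_j$.

Looking up the primes takes $O(am\log n)=O(n/\ln n)$ gates. The counts and the squares $d_k^2$ take $O(c\log^2n)$ more. Add the $a+1$ fractions along a balanced binary tree, without reducing them. A node with $j$ leaves handles integers of $O(j\log n)$ bits. By (F3), the tree and the final computation of $J$ take $O((a\log n)^{1.6})=O(n^{0.81})$ gates. The flag and its products take $O(\sqrt n+\ell)$ gates. The total is $O(n/\ln n)$, so Lemma 2 applies by Lemma 3(d).

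Give the $j$-th binary digit of $J$ the weight $2^j\zeta^2/8$. Give $f$ and $fx_j$ the weights $\zeta^2\tau_0/8$ and $\zeta^2\tau_j/8$. One bound Ω serves all biases. On valid partitions,
$$\langle\mathbf A\rangle=\frac{\zeta^2}8\left\lfloor8\zeta^{-2}(2n-R(x))^2\right\rfloor+\frac{\zeta^2f\,\tau(x)}{8s_0},\tag{7}$$
where the last term is absent in the plain version.

The right side of (7) is within $\zeta^2/4$ of $(2n-R(x))^2$. Moreover, $(2n-R)^2+\mu R$ differs from $(R-v_\mu)^2$ by a quantity that depends only on μ and $n$. Hence every minimizer has its index in $X_\mu$. Only the last term of (7) depends on $z$, which gives (a). Finally, apply Lemma 1 with a common ε. Since $\mathrm{Tr}\,\mathbf A$ does not depend on τ, Eqs. (3) and (7) give (b). ∎

## 4 Theoretical Analysis

### 4.1 Length of the Path

**Theorem 1.** *For even $n$ and $2\le c\le\sqrt n$, with $H$ as in (5),*
$$\ln N(n,c)=(1+o(1))H(n,c),\qquad\ln N^*(n)=(1+o(1))\sqrt{n\ln n}.$$
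*In particular, $N(n,c)=n^{2c-2+o(1)}$ for fixed $c$. The lower bounds hold with a Gaussian kernel on $\mathbb R^n$ and two equal groups. The same formulas hold for the largest number of Pareto-optimal pairs $(\mathrm{cost}_{\mathbf K},R)$.*

**Proof 5.** Each piece gives a Pareto-optimal pair, and different Pareto-optimal pairs have different values of $R$. It suffices to bound the number of values from above and the number of pieces from below.

*Upper bounds.* Fix the multiset of cluster sizes, and let $L$ be their least common multiple. Then $R$ is a multiple of $1/L$ in $(0,n]$. By (F1) and (F2), $R$ takes at most $\exp((1+o(1))\sqrt{n\ln n})$ values, whatever the numbers of groups and clusters. This bounds $N^*(n)$, and it bounds $N(n,c)$ when $c>\bar c$.

Now suppose $c=\bar c$ and there are two groups. Sort the sizes and add $k-1$ to the $k$-th smallest. This gives $c$ distinct positive integers with a fixed sum of at most $2n$. Using $(c-1)!\ge(c/e)^{c-1}$, the number of multisets of sizes is at most
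$$\frac{(2n)^{c-1}}{(c-1)!\,c!}\le\left(\frac{2e^2n}{c^2}\right)^{c-1}.$$
Given the sizes, $R$ is determined by the red counts of the $c-1$ smallest clusters. By the AM–GM inequality there are at most $(n/c+1)^{c-1}$ choices for these counts. So $R$ takes at most $(4e^2n^2/c^3)^{c-1}=\exp((1+o(1))H(n,c))$ values.

*Lower bounds.* Use the plain version of Lemma 4. At $\lambda=\varepsilon\mu_x$, all optimal partitions have $R=R(x)$, so $V$ has a piece of slope $R(x)$. By Lemma 3 there are at least $2^\ell/(5a)\ge\exp((1-2\delta-o(1))H(n,c))$ pieces. Since δ is arbitrary, the first formula follows. Taking $c=\lfloor\sqrt n\rfloor$ gives the second. ∎

### 4.2 Setting the Hyper-parameter

By concavity of $V$, the value of $R$ never increases along the path. We now show that the fairness can oscillate at essentially the full rate of Theorem 1.

A *black-box strategy* is given a range $[0,\lambda_{\max}]$ and has no direct access to the kernel. In each *trial* it chooses λ in the range and receives the output of the exact solver together with its cost. It may be adaptive and randomized.

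The *pseudo-dimension* of a solver is the largest $d$ for which there are $d$ instances and $d$ thresholds with the following property. As λ varies, comparing the fairness of each output with its threshold produces all $2^d$ patterns.

**Theorem 2.** *Consider the exact solver on instances with $n$ points ($n$ even), two groups and $5\le c\le\sqrt n$ clusters. Each of the following lies between $\exp((1-o(1))H(n,c-3))$ and $\exp((1+o(1))H(n,c))$:*

1. *the largest number of times the output switches between fair and unfair as λ grows;*
2. *the worst-case number of trials that the best black-box strategy needs to obtain a fair output with probability at least $1/2$, given that some λ in the range yields one;*
3. *$2^d$, where $d$ is the pseudo-dimension.*

*The lower bounds use Gaussian kernels, and the unfair outputs they count have fairness $0$. For $c=\lfloor\sqrt n\rfloor$, all three quantities are $\exp((1+o(1))\sqrt{n\ln n})$.*

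**Proof 6.** Let $N=N(n,c)$. By Remark 1 there are at most $2N$ switches, and $2^d\le2Nd$. By (F4), a strategy can find all breakpoints in the range and then try every interval of Remark 1, using $O(N)$ trials. Theorem 1 now gives the upper bounds.

For the lower bounds, use the flagged version of Lemma 4 with a single extra bit $z$ and $\psi(x,z)=z$. At $\lambda=\varepsilon\mu_x$, the output is fair if $\tau(x)<0$ and has fairness $0$ if $\tau(x)>0$.

For $j=1,\dots,\ell$, let instance $j$ have the bias $(1-2x_j)/3$. Its output at $\varepsilon\mu_x$ is fair exactly when $x_j=1$. Hence $d\ge\ell$.

Next, sort the $2^\ell$ distinct numbers $\mu_x$. Consecutive indices differ in some coordinate. One of the ℓ instances therefore switches at least $(2^\ell-1)/\ell$ times.

For the trials, set $\lambda_{\max}=\varepsilon\Lambda$ and draw $x^*$ uniformly from $\{0,1\}^\ell$. Use the bias
$$\tau(x)=\frac{2\,\mathrm{Ham}(x,x^*)-1}{4\ell+1},$$
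where Ham is the Hamming distance. It is negative at $x^*$ and positive elsewhere, so $\varepsilon\mu_{x^*}$ gives a fair output.

Compare this instance with the one whose bias is identically 1. If $x^*\notin X_\mu$, all optimal partitions of both instances have $f=0$. By Lemma 4(b), a trial at $\varepsilon\mu$ then gives the same unfair partition and the same cost in both.

Fix the random choices of the strategy and run it for $T$ trials on the second instance. Since $R(x)$ is injective, the sets $X_\mu$ of these trials contain at most $2T$ indices in total. Unless $x^*$ is among them, the strategy behaves identically on the first instance and fails. Success with probability $1/2$ thus requires $T\ge2^\ell/4$. Lemma 3(a) completes the proof. ∎

Access to the kernel does not remove the difficulty.

**Theorem 3.** *The following problem is $\Sigma_2^p$-complete. Given a rational kernel matrix, two groups, a number $c$ and a rational $\lambda_{\max}$, decide whether there is $\lambda\in[0,\lambda_{\max}]$ at which all optimal partitions are fair. It remains $\Sigma_2^p$-hard under the promise that, in the negative case, all optimal partitions have fairness $0$ for every $0\le\lambda\le2^n\lambda_{\max}$.*

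**Proof 7.** If a suitable λ exists, then one exists among $0$, $\lambda_{\max}$, the breakpoints, and the midpoints of two such numbers. All of these have polynomial bit length. Guess λ and a partition. Then check, for all partitions, that none has a smaller objective and that those with the same objective are fair. This places the problem in $\Sigma_2^p$.

For hardness, take ψ as in (F5). Set $\delta=1/8$ and $c=\lfloor\sqrt n\rfloor$. Choose an even $n$, polynomial in the size of ψ, such that ψ has at most $\sqrt n$ NAND gates and at most ℓ existential variables. Apply the flagged version of Lemma 4 with $\tau\equiv1$ and $\Lambda=2^n\cdot4n$, and put $\lambda_{\max}=4n\varepsilon$. The proofs of Lemmas 1, 2 and 4 produce a rational kernel in polynomial time.

If some $x$ has $\psi(x,z)=1$ for all $z$, then every optimal partition at $\varepsilon\mu_x\le\lambda_{\max}$ has $f=1$ and is fair. Otherwise every $x$ has some $z$ with $\psi(x,z)=0$. By Lemma 4(a), every optimal partition then has $f=0$ for all $\lambda\le\varepsilon\Lambda$. ∎

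**Remark 2.** The exact solver can be implemented in polynomial time with an NP oracle. So can the search for the cheapest fair partition. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, the tuning problem of Theorem 3 is therefore strictly harder than the fair clustering problem that it is meant to solve.

### 4.3 Multiple Kernels and Row-by-Row Optimization

For two clusters and two groups, Theorem 1 gives a path of length $n^{2+o(1)}$. This bound needs both the single kernel and the exact solver.

FMKKM minimizes $\sum_p\gamma_p^2h_p$ over partitions and probability vectors $\boldsymbol\gamma$. Here $h_p$ is the cost under $\mathbf K^{(p)}+\alpha\mathbf I-\lambda\mathbf G\mathbf G^T$, with $\alpha=\lambda\max_i|\mathcal G_i|$ as in [19].

**Theorem 4.** *Let $4\mid n$, $n\ge8$ and $c=2$, with two equal groups. There are two Gaussian kernels, on two views of the data in $\mathbb R^n$, for which at least $2^n/(4n)$ partitions are each the unique optimum of FMKKM at some $\lambda\in(1,2)$.*

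**Proof 8.** See Appendix A.

This is tight within a factor $2n$, since there are fewer than $2^{n-1}$ partitions into two clusters.

The *row-by-row solver* (Algorithm 1 of [19]) starts from a partition that does not depend on λ. It sweeps through the points in order and moves each to the cluster that minimizes the objective in (1), without emptying a cluster. Ties favor the current cluster and then the lowest index. It stops after a sweep with no move.

**Theorem 5.** *On any instance, $[0,\infty)$ splits into at most $n3^n$ intervals on which the row-by-row solver has constant output.*

*Conversely, let $4\mid n$ and $n\ge40$, and start the solver from an optimal kernel k-means partition. There is an instance with a Gaussian kernel, two equal groups and $c=2$ whose output alternates between fairness at most $0.1$ and fairness $1$ along $2^{\lfloor n/40\rfloor}$ increasing values of λ. With this start, the pseudo-dimension for two clusters and two groups is $\Theta(n)$.*

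**Proof 9.** See Appendix B.

## 5 Conclusion

We determined the worst-case length of the FKKM path, including the leading constant in the exponent. For the exact solver with two groups and a growing number $c\le\sqrt n$ of clusters, the same quantity governs the oscillation of fairness, the cost of black-box tuning and the pseudo-dimension. An efficient rule that always finds the smallest fair λ therefore needs assumptions on the data.

The results have limitations. Our points lie near the vertices of a regular simplex in $\mathbb R^n$. The competing solutions differ very little in cost, and the relevant values of λ are closely spaced, so a coarse grid would skip them. The bounds do not apply to approximately optimal paths, and they do not conflict with the experiments of [19]. The two exponents in Theorem 2 do not match for bounded $c$. The path length in fixed dimension remains open.

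## A Proof of Theorem 4

Both appendices use the following fact about two clusters.

**Lemma 5.** *Fix two points $o,o'$. Let $Q$ be a polynomial of degree at most two in the membership bits of the other points. There is a symmetric $\mathbf A$ such that $\langle\mathbf A\rangle=nQ/(s_1s_2)$ for all partitions $\{\pi_1,\pi_2\}$ with $o\in\pi_1$ and $o'\in\pi_2$.*

**Proof 10.** Any affine function $L$ of the bits is the sum over $\pi_1$ of a vector $\mathbf v$ whose entries total zero. The entry at $o$ supplies the constant term, and the entry at $o'$ makes the total zero. The sum over $\pi_2$ is then $-L$. For two such functions $L,L'$, the matrix $\frac12(\mathbf v\mathbf v'^T+\mathbf v'\mathbf v^T)$ gives $LL'(1/s_1+1/s_2)$. Every $Q$ is a sum of such products. ∎

With $\alpha=\lambda n/2$ and $c=2$, we have
$$h_p=\mathrm{cost}_{\mathbf K^{(p)}}+\lambda(R+n^2/2-2n)>0.$$
Minimizing over $\boldsymbol\gamma$ leaves the objective $h_1h_2/(h_1+h_2)$.

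We obtain $\mathbf K^{(p)}$ from Lemma 1, using $\beta_1=1/2$, $\beta_2=1/4$ and matrices $\mathbf A_p$ chosen below. As $\varepsilon\to0$, the objective tends to a strictly increasing function of $R$. So for fixed $\lambda>0$ and small ε, every optimum has $R=n/2$. On such partitions $h_p$ tends to
$$h_p^0=(1-\beta_p)(n-2)+\lambda n(n-3)/2.$$
The gradient of the objective at $(h_1^0,h_2^0)$ is a positive multiple of $(1,\theta(\lambda))$, where $\theta=(h_1^0/h_2^0)^2$ is continuous and strictly increasing in λ. Hence, if one partition uniquely minimizes
$$\langle\mathbf A_1\rangle+\theta(\lambda)\langle\mathbf A_2\rangle\tag{8}$$
among those with $R=n/2$, it is the unique optimum for all small ε.

Fix a red point $o$ and a blue point $o'$. Let $\mathcal B$ consist of the partitions that separate them and have $n/4$ points of each color in each cluster. Then
$$|\mathcal B|=\frac14\binom{n/2}{n/4}^2\ge\frac{2^n}{4n}.$$
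Let $\mathbf v$ equal $1-n/2$ at $o$ and $o'$, and $1$ elsewhere. Put $\mathbf P=\mathbf e_o\mathbf e_{o'}^T+\mathbf e_{o'}\mathbf e_o^T+\mathbf v\mathbf v^T$. Among partitions with $R=n/2$, the value $\langle\mathbf P\rangle$ is zero on $\mathcal B$ and at least $1/n$ elsewhere.

Choose an injective affine function $L$ of the membership bits with all its values in $(\theta(1),\theta(2))$. A shifted and rescaled binary expansion will do. By Lemma 5 there are matrices with $\langle\mathbf A_1\rangle=L^2$ and $\langle\mathbf A_2\rangle=-2L$ on $\mathcal B$. Add to $\mathbf A_1$ a multiple of $\mathbf P$ so large that, for all $\lambda\in[1,2]$, the minimizers of (8) with $R=n/2$ lie in $\mathcal B$.

On $\mathcal B$, the expression (8) equals $(L-\theta)^2-\theta^2$. Each $\mathcal C\in\mathcal B$ is thus its unique minimizer at the λ with $\theta(\lambda)=L(\mathcal C)$. There are finitely many such λ, so one small ε serves them all. ∎

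## B Proof of Theorem 5

**Upper bound.** Each comparison made by the solver asks whether a point $i$ should join a set $U$ or a disjoint set $U'$, neither of which contains $i$. The difference of the two objectives is an affine function of λ determined by $(i,U,U')$. There are at most $n3^{n-1}$ such triples. The signs of these functions determine the run, and they are constant on each of at most $2n3^{n-1}+1\le n3^n$ intervals. The pseudo-dimension $d$ therefore satisfies $2^d\le dn3^n$, so $d=O(n)$.

**Construction.** We make the first sweep compute the binary digits of a rescaled λ. Put $h=n/2$ and $\ell=\lfloor n/40\rfloor$. The initial partition has the red points in $\pi_1$ and the blue points in $\pi_2$. The points are visited in the following order.

1. For $j=1,\dots,\ell$, *stage* $j$ has four points $u_j,v_j,u_j',v_j'$, colored red, blue, red, blue.
2. Next come $h-2\ell$ *payload* points, alternately red and blue.
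3. The remaining points are *frozen*. There are at least two of each color.

The name of a stage point also denotes the bit that equals 1 when the point is outside its initial cluster. Let $w$ count the payload points outside their initial cluster. Let ι be the number of displaced red points minus the number of displaced blue points. Then $s_1s_2=h^2-\iota^2$, and $d_1$ is $h$ minus the number of displaced points.

Define
$$q(u,v,u',v')=2+v-3uv-u'-v'+2v(u'+v')+uu'.$$
We need the following values.

| $uvu'v'$ | 0000 | 1000 | 0100 | 0010 | 0001 | 1100 | 0011 | 1110 | 1101 | 1011 | 0111 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $q$ | 2 | 2 | 3 | 1 | 1 | 0 | 0 | 2 | 1 | 1 | 5 |

Let $\rho>0$ be small, and put
$$S_j=2(\ell-j+1),\qquad D_j=h-2(j-1),\qquad\kappa_j=h^2(2D_j-1)-D_j^2>0,$$
$$\theta_j=2^{-j}+\sum_{i<j}2^{-i}u_i,\qquad L_j=\frac{\rho^2\kappa_j\theta_j-S_j}{h^2}.$$
Fix $j^*\le\ell$, and define
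$$S=\sum_jq(u_j,v_j,u_j',v_j'),\qquad Q=S+\sum_j(u_j-v_j)L_j+\rho(1-2u_{j^*})w.$$

We consider $\mu=\rho^2\nu$, where $\nu\in(0,1)$ is not a multiple of $2^{-\ell}$. Apply Lemma 5 to $Q/2$, with a frozen red point $o$ and a frozen blue point $o'$. To the resulting matrix add a large multiple of $\sum(\mathbf e_i-\mathbf e_{i'})(\mathbf e_i-\mathbf e_{i'})^T$, summed over frozen pairs of equal color. Call the result $\mathbf A$. The added term vanishes while the frozen points stay in place, and it prevents any one of them from moving. By (2), comparing values of $\langle\mathbf A\rangle+\mu R$ then amounts to comparing values of
$$F=\frac{h^2}{h^2-\iota^2}\,(Q+\mu d_1^2).$$

**The stages.** In every state visited or tested below, $|\iota|\le1$, $S\le2\ell+5$, and $u_j\ne v_j$ for at most one $j$. In such states
$$|F-S|\le\frac{4\ell+5}{h^2-1}+O(\rho)<\frac12$$
for small ρ, where implied constants may now depend on $n$. A move that changes the integer $S$ is therefore made exactly when it lowers $S$.

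Suppose the stages before $j$ have each ended in state 1100 or 0011. Then $Q=S_j$, $\iota=0$ and $d_1=D_j$. The point $u_j$ moves exactly when
$$\frac{h^2}{h^2-1}\left(S_j+L_j+\mu(D_j-1)^2\right)<S_j+\mu D_j^2.$$
This simplifies to $h^2L_j+S_j<\mu\kappa_j$, that is, to $\nu>\theta_j$.

If $u_j$ moves, the table shows that $v_j$ moves and $u_j',v_j'$ stay. Otherwise $v_j$ stays and $u_j',v_j'$ both move. So stage $j$ also ends in 1100 or 0011. By induction, $u_1,\dots,u_\ell$ become the first ℓ binary digits of ν. Changing one bit of 1100 or 0011 raises $q$, so no stage point moves again.

**The payload.** Once the stages are complete,
$$F=\rho(1-2u_{j^*})\frac{h^2w}{h^2-\iota^2}+O(\rho^2),$$
and the fraction lies in $[w,w+\frac12)$. Take ρ small. If $u_{j^*}=1$, every payload point moves and none returns, so $d_1=0$ and the fairness is 1. If $u_{j^*}=0$, none moves, and the fairness is $2\ell/h\le0.1$.

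**The kernel.** Apply Lemma 1 to $\mathbf A-M\mathbf G\mathbf G^T$ with $M$ large. At $\lambda=0$, FKKM minimizes $\langle\mathbf A\rangle-MR$. The partition by color is the only one with $R=n$. It is therefore the unique optimal kernel k-means partition, as required of the start. At $\lambda=\varepsilon(M+\rho^2\nu)$, the objective is $\varepsilon(\langle\mathbf A\rangle+\mu R)$ plus a constant, so the solver runs as described.

For $j^*=\ell$, the fairness follows the ℓ-th binary digit of ν, which gives the alternation. The same ρ, $M$ and ε can be used for all $j^*=1,\dots,\ell$. These ℓ instances realize all $2^\ell$ patterns, so $d\ge\ell$. ∎
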